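# A SHORT PROOF OF STRONG CONVERGENCE FOR TWO ALGORITHMS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Wong studied an implicit and an explicit algorithm for finding a fixed point of a nonexpansive mapping that also solves a monotone equilibrium problem in a real Hilbert space. They proved strong convergence when such a point exists and the parameters satisfy standard conditions. We derive both of their theorems, under their hypotheses, from one inequality that holds at every point of the domain. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no subsequences of the iterates.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. We are given a bifunction $F:C\times C\to\mathbb R$, mappings $S:C\to C$ and $A,f:C\to H$, and constants $\alpha>0$ and $\rho\in[0,1)$ such that, for all $x,y\in C$,

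$$\|Sx-Sy\|\le\|x-y\|,\qquad \|f(x)-f(y)\|\le\rho\|x-y\|,$$

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2 .$$

Thus $S$ is nonexpansive, $f$ is a $\rho$-contraction and $A$ is $\alpha$-inverse-strongly monotone. We write $EP$ for the set of points $z\in C$ with

$$F(z,y)+\langle Az,y-z\rangle\ge0\qquad\text{for all }y\in C,\tag{1.1}$$

and put $\Gamma=EP\cap Fix(S)$, where $Fix(S)$ is the fixed point set of $S$. The case $A=0$ of (1.1) is the equilibrium problem of [4, 7], and the case $F=0$ is a variational inequality.

Takahashi and Takahashi [17] gave a strongly convergent method for finding a point of $\Gamma$, and Zhang and Wang [20] later removed one of its conditions. Yao, Liou and Wong [19] proposed two further schemes, descended from those of Browder [5], Halpern [9] and Moudafi [13]. Under the hypotheses recalled below, both converge to the solution of a variational inequality over $\Gamma$. For $f=0$ the limit is the point of $\Gamma$ of least norm.

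The proof in [19] treats the two schemes separately. For the explicit one it bounds the iterates, obtains asymptotic regularity from Suzuki's lemma [16], shows that several residuals vanish, identifies the weak cluster points, and applies Xu's lemma [18]. The shortest route we know to results of this kind avoids Suzuki's lemma by using the subsequence lemmas of Maingé [11] or Saejung and Yotkaew [15]. A recent variant is [2, Lemma 3.1], and [1] gives short reductions to theorems on strongly quasinonexpansive sequences. That route still bounds the iterates first, and it needs a case analysis on the behaviour of their distance to the limit.

Our aim is to remove these steps. We use weak compactness to prove an inequality about the iteration mapping itself (Lemma 3.1), whose error term is a small multiple of the squared residual. In the implicit scheme the residual is zero. In the explicit scheme the relaxation step absorbs it. Each theorem then takes a few lines.

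The theorems are those of [19], and our contribution is the proof. The contradiction argument in Lemma 3.1 follows the pattern of Ehrling's lemma on compact embeddings. The closest earlier idea known to us is that approximate fixed points nearly satisfy the inequality characterizing the projection onto the fixed point set, as used by Kohlenbach [10] and by Ferreira, Leuştean and Pinto [8]. The use of the negative squared residual supplied by relaxation is familiar from proofs in the style of [11].

## 2. PRELIMINARIES

The following standing assumptions are those of [19]. We fix $r$ with $0<r<2\alpha$, suppose that $\Gamma\ne\emptyset$, and require, for all $x,y,z\in C$:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

For a nonempty closed convex set $K\subset H$, the metric projection $P_K$ is nonexpansive, and a point $p\in K$ equals $P_Kx$ exactly when

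$$\langle x-p,z-p\rangle\le0\qquad\text{for all }z\in K.\tag{2.1}$$

The three lemmas of this section are classical. We prove them so that the paper rests only on textbook facts about Hilbert spaces and convex functions. The first defines the resolvent that appears in the algorithms [4, 7]. Its existence part is needed only for the algorithms to make sense.

**Lemma 2.1.** *For each $x\in H$ there is exactly one point $u=T_rx$ of $C$ such that*

$$rF(u,y)+\langle y-u,u-x\rangle\ge0\qquad\text{for all }y\in C.\tag{2.2}$$

*Moreover, for all $x,x'\in H$,*

$$\langle T_rx-T_rx',\,(x-T_rx)-(x'-T_rx')\rangle\ge0.\tag{2.3}$$

*Proof.* Suppose that $u,u'$ satisfy (2.2) for $x,x'$ respectively. Test each inequality at the other point, add, and use (H2). This gives $\langle u-u',(x-u)-(x'-u')\rangle\ge0$, which proves uniqueness and (2.3).

For existence, put $G(y,z)=rF(y,z)+\frac12\|z-x\|^2-\frac12\|y-x\|^2$, so that $G(y,z)+G(z,y)\le0$. By (H4), $F(y,\cdot)$ has a continuous affine minorant. Hence the closed convex sets $\{z\in C:G(y,z)\le\delta\}$, with $y\in C$ and $\delta>0$, are bounded and so weakly compact.

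These sets have the finite intersection property. Otherwise, for some $y_1,\dots,y_m\in C$ and $\delta>0$, the point $(\delta,\dots,\delta)$ lies outside the convex set $\{(G(y_i,z))_{i\le m}:z\in C\}+\mathbb R^m_+$. Separation gives weights $\lambda_i\ge0$ with sum $1$ such that $\sum_i\lambda_iG(y_i,z)\ge\delta$ for all $z\in C$. Taking $z=\sum_j\lambda_jy_j$ yields the contradiction $\delta\le\sum_{i,j}\lambda_i\lambda_jG(y_i,y_j)\le0$.

So some $u\in C$ satisfies $G(\cdot,u)\le0$. For $y\in C$ and $s\in(0,1)$, let $y_s=u+s(y-u)$. By (H1), (H4) and $G(y_s,u)\le0$,

$$0\le srF(y_s,y)+(1-s)rF(y_s,u)\le srF(y_s,y)+(1-s)\Big(s\langle y-u,u-x\rangle+\tfrac{s^2}2\|y-u\|^2\Big).$$

Divide by $s$ and let $s\downarrow0$. Then (H3) gives (2.2). ∎

Define

$$T=T_r(I-rA):C\to C,\qquad R=TSP_C:H\to C.$$

Comparing (2.2) with (1.1) shows that $Fix(T)=EP$. The next lemma is an instance of standard facts on averaged mappings [3, 6].

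**Lemma 2.2.** *The mappings $T$ and $R$ are nonexpansive, and $Fix(R)=\Gamma$.*

*Proof.* For $x,x'\in C$ put $d=Tx-Tx'$, $e=x-x'-d$ and $a=Ax-Ax'$. Applying (2.3) to $x-rAx$ and $x'-rAx'$ gives

$$\langle d,e\rangle\ge r\langle d,a\rangle=r\langle x-x',a\rangle-r\langle e,a\rangle\ge r\alpha\|a\|^2-r\|e\|\|a\|\ge-\frac r{4\alpha}\|e\|^2 .$$

Hence, with $\kappa=1-r/(2\alpha)>0$,

$$\|x-x'\|^2=\|d+e\|^2\ge\|d\|^2+\kappa\|e\|^2.\tag{2.4}$$

So $T$ and $R$ are nonexpansive. Clearly $\Gamma\subset Fix(R)$. Conversely, if $Rw=w$, then $w\in C$ and $TSw=w$. Choose $z\in\Gamma$ and apply (2.4) to $Sw$ and $z$:

$$\|w-z\|^2+\kappa\|Sw-w\|^2\le\|Sw-z\|^2\le\|w-z\|^2 .$$

Thus $Sw=w$, and then $Tw=w$. ∎

The last lemma includes the demiclosedness principle for $R$; compare [14].

**Lemma 2.3.** *The set $\Gamma$ is closed and convex. If $y_k\to w$ weakly and $\|y_k-Ry_k\|\to0$, then $w\in\Gamma$.*

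*Proof.* For $w\in H$, the function $h_w(z)=\|Rw-z\|^2-\|w-z\|^2$ is continuous and affine, and $h_w(w)=\|Rw-w\|^2$. Since $R$ is nonexpansive, $\Gamma=Fix(R)=\bigcap_{w\in H}\{h_w\le0\}$, which is closed and convex.

For the second claim, $\{y_k\}$ is bounded and $\|Rw-y_k\|\le\|w-y_k\|+\|Ry_k-y_k\|$. Hence $\|Rw-w\|^2=\lim_k h_w(y_k)\le0$. ∎

## 3. MAIN RESULTS

We first identify the limit. By (2.1), the variational inequality

$$x^*\in\Gamma,\qquad\langle(I-f)x^*,z-x^*\rangle\ge0\quad\text{for all }z\in\Gamma\tag{3.1}$$

says that $x^*=P_\Gamma f(x^*)$. Since $P_\Gamma f$ is a contraction of $\Gamma$, there is exactly one solution $x^*$. When $f=0$, it is $P_\Gamma0$, the point of $\Gamma$ of least norm.

Both algorithms are built from the mappings

$$W_tx=SP_C\big[tf(x)+(1-t)Tx\big],\qquad x\in C,\quad t\in[0,1].$$

Put $\sigma=(1-\rho)/2$. Then $W_t:C\to C$ has Lipschitz constant at most $1-2\sigma t$. So for each $t\in(0,1)$ there is a unique $x_t\in C$ with

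$$x_t=SP_C\big[tf(x_t)+(1-t)T_r(x_t-rAx_t)\big].\tag{3.2}$$

This is the implicit algorithm. The following estimate controls it and the explicit algorithm at once.

**Lemma 3.1.** *For every $\varepsilon>0$ there is an integer $k\ge1$ such that, for all $x\in C$ and $t\in[0,1/k]$,*

$$\|W_tx-x^*\|^2\le(1-\sigma t)\|x-x^*\|^2+\sigma t\varepsilon+kt\|x-W_tx\|^2.\tag{3.3}$$

*Proof.* Write $g=f(x^*)-x^*$ and $y=tf(x)+(1-t)Tx$. Since $Tx^*=x^*$,

$$\|y-x^*-tg\|=\|t(f(x)-f(x^*))+(1-t)(Tx-Tx^*)\|\le(1-2\sigma t)\|x-x^*\|.$$

In particular, $\|y-x^*\|\le\|x-x^*\|+\|g\|$. Using $SP_Cx^*=x^*$ and $\|a\|^2\le\|a-b\|^2+2\langle b,a\rangle$, we also get the usual viscosity estimate (compare [12])

$$\|W_tx-x^*\|^2\le\|y-x^*\|^2\le(1-2\sigma t)\|x-x^*\|^2+2t\langle g,y-x^*\rangle .$$

It therefore suffices to find $k$ such that, for all $x\in C$ and $t\in[0,1/k]$,

$$2\langle g,y-x^*\rangle\le\sigma\varepsilon+\sigma\|x-x^*\|^2+k\|x-W_tx\|^2 .$$

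Suppose that no $k$ works. Then for each $k$ there are $v_k\in C$ and $t_k\in[0,1/k]$ such that $y_k=t_kf(v_k)+(1-t_k)Tv_k$ satisfies

$$\sigma\varepsilon+\sigma\|v_k-x^*\|^2+k\|v_k-SP_Cy_k\|^2<2\langle g,y_k-x^*\rangle\le2\|g\|\big(\|v_k-x^*\|+\|g\|\big).\tag{3.4}$$

The left side is quadratic in $\|v_k-x^*\|$ and the right side is affine in it, so $\{v_k\}$ is bounded. Hence $\{f(v_k)\}$, $\{Tv_k\}$ and $\{y_k\}$ are bounded, and (3.4) forces $\|v_k-SP_Cy_k\|\to0$. Since $T$ is nonexpansive,

$$\|y_k-Ry_k\|\le\|y_k-Tv_k\|+\|Tv_k-TSP_Cy_k\|\le t_k\|f(v_k)-Tv_k\|+\|v_k-SP_Cy_k\|\to0 .$$

A subsequence of $\{y_k\}$ converges weakly to some $w$, and $w\in\Gamma$ by Lemma 2.3. Now (3.4) and (3.1) give $\sigma\varepsilon\le2\langle g,w-x^*\rangle\le0$, a contradiction. ∎

**Theorem 3.2** ([19, Theorem 3.1]). *Let $C,S,A,f$ be as in Section 1. Assume (H1)–(H4), $0<r<2\alpha$ and $\Gamma\ne\emptyset$. Then the points $x_t$ defined by (3.2) converge strongly, as $t\downarrow0$, to the unique solution $x^*$ of (3.1). For $f=0$, the limit is the point of $\Gamma$ of least norm.*

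*Proof.* Given $\varepsilon>0$, take $k$ from Lemma 3.1. Since $W_tx_t=x_t$, inequality (3.3) reduces to $\|x_t-x^*\|^2\le\varepsilon$ for $0<t<1/k$. ∎

We turn to the explicit algorithm.

**Theorem 3.3** ([19, Theorem 3.2]). *Under the assumptions of Theorem 3.2, let $x_0\in C$ and*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C\big[\alpha_nf(x_n)+(1-\alpha_n)T_r(x_n-rAx_n)\big],\qquad n\ge0,$$

*where $\alpha_n,\beta_n\in[0,1]$ satisfy*

*(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.*

*Then $x_n$ converges strongly to the unique solution $x^*$ of (3.1). For $f=0$, the limit is the point of $\Gamma$ of least norm.*

*Proof.* Conditions (i) and (ii) imply that

$$\beta_n>0\ \text{for large }n,\qquad\frac{\alpha_n}{\beta_n}\to0,\qquad\sum_n\alpha_n(1-\beta_n)=\infty.\tag{3.5}$$

Given $\varepsilon>0$, take $k$ from Lemma 3.1, and choose $N$ with $k\alpha_n\le\beta_n\le1$ for all $n\ge N$. Put $a_n=\|x_n-x^*\|^2$ and $\gamma_n=\sigma\alpha_n(1-\beta_n)\in[0,\frac12]$. For $n\ge N$, expanding the square and applying (3.3) with $t=\alpha_n$ gives

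$$\begin{aligned}
a_{n+1}&=\beta_na_n+(1-\beta_n)\Big(\|W_{\alpha_n}x_n-x^*\|^2-\beta_n\|x_n-W_{\alpha_n}x_n\|^2\Big)\\
&\le(1-\gamma_n)a_n+\gamma_n\varepsilon .
\end{aligned}$$

Subtract $\varepsilon$ and iterate:

$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{j=N}^n(1-\gamma_j).$$

The product tends to $0$ because $\sum_j\gamma_j=\infty$. Thus $\limsup_na_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to x^*$. ∎

**Remark 3.4.** The proof uses (i) and (ii) only through (3.5), so Theorem 3.3 holds for all sequences in $[0,1]$ that satisfy (3.5). For example, one may take $\alpha_n=1/(n+1)$ and $\beta_n=1/\sqrt{n+1}$, which (ii) excludes.
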